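# Sharp localness bounds for high-performance piecewise-constant wavelets in high spatial dimension

Claude

*Autonomous unpublished manuscript*

Abstract— **The localness of a wavelet system in $\mathbb R^n$ is measured by the total volume of the supports of its mother wavelets. We ask how small this volume can be if the wavelet coefficients are to characterize the Sobolev spaces $W_2^\alpha$ for all $0\le\alpha<\sigma$. Consider first frames that, like the L-CAMP systems of Hur and Ron, are piecewise-constant on the half-integer grid and have an invertible decomposition step. For these, the least volume tends to $\lceil\sigma\rceil+1$ as $n\to\infty$. The limit is approached by explicit frames and, for non-integer $\sigma$, by Riesz bases. Both have compactly supported duals and fast algorithms. On finer grids the lower bound disappears. For any prescribed performance there are Riesz bases with $2^n-1$ mother wavelets on the quarter-integer grid whose volume decays exponentially in $n$. If all dyadic grids are allowed, the volume can be made arbitrarily small in every dimension $n\ge2$. The frame and Riesz bounds are not claimed to be uniform in the dimension or in the volume.**

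Index Terms— **multidimensional wavelets, Riesz bases, wavelet frames, L-CAMP, localness, Bernstein-type performance, fast algorithms.**

## I. Introduction

A finite set $\Psi\subset L_2(\mathbb R^n)$ of mother wavelets generates the dyadic system

$$X(\Psi):=\{\psi_{j,k}:=2^{jn/2}\psi(2^j\cdot-k):\ \psi\in\Psi,\ j\in\mathbb Z,\ k\in\mathbb Z^n\}.$$

Two grades describe how well such a system encodes smoothness. The Jackson-type grade $s_J$ is the order up to which smoothness of a function forces decay of its coefficients. The Bernstein-type grade $s_B\le s_J$ is the order up to which the converse holds as well. Precise definitions appear in Section IV-A. The localness of the system is measured by

$$\operatorname{vol}(\Psi):=\sum_{\psi\in\Psi}\operatorname{vol}(\operatorname{supp}\psi).$$

For standard tensor-product wavelets this number grows exponentially with $n$.

Following their work on grade one [5], Hur and Ron introduced the far more local L-CAMP frames [6]. Their main theorem gives $s_J\ge s$ and $s_B\ge\min\{s,\eta\}$ for filters of order $s$, provided that an auxiliary $n$-variate refinable function has Hölder smoothness $\eta>0$. They list examples for $s\le4$. The one with $s_B=4$ has volume about $6n+14$.

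The closest later work is [7], where the same authors construct piecewise-constant Riesz bases of any grade in any dimension. As stated in its abstract, the basis with Jackson-type grade $s$ has volume below $s+1$. This is the best earlier bound known to us. It is expressed through $s_J$, which only bounds $s_B$ from above. The coset sum [8] is another non-tensor construction whose algorithms have dimension-free constants.

We determine the volume that Bernstein-type performance requires. Call a system a *half-grid system* if its mother wavelets are compactly supported and constant on the cubes of the grid $\frac12\mathbb Z^n$. Call it *invertible* if one step of its fast wavelet transform is injective. The L-CAMP systems have both properties. For every integer $s\ge1$ and every $0<\sigma<s$ we prove the following.

(1) In every dimension there is an explicit invertible half-grid frame, with a compactly supported dual, that has $s_J=s_B=s$ and volume $(s+1)(1+(n-1)2^{-n})$. No smoothness hypothesis remains to be checked.

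(2) For large $n$ there is an invertible half-grid Riesz basis, with a compactly supported dual, that has $s_J=s$, $s_B\ge\sigma$ and volume at most $s+1+Cq^n$. Here $C$ and $q<1$ depend only on $s$ and $\sigma$.

(3) Every invertible half-grid frame with $s_J>s-1$ has volume at least $(s+1)(1-2^{-n})$.

(4) On finer grids, Riesz bases with $2^n-1$ mother wavelets and $s_B\ge\sigma$ can have far smaller volume than $s+1$. We obtain $Cq^n$ on the grid $\frac14\mathbb Z^n$ for large $n$. On a sufficiently fine dyadic grid we obtain less than any given $\varepsilon>0$, for every $n\ge2$.

(5) Without invertibility, a half-grid frame can have $s_J=s_B=s$ and volume $n(s+1)2^{-n}$.

TABLE I. VOLUMES OF INVERTIBLE HALF-GRID FRAMES, ROUNDED.

| | $s_J=s_B$ | $n=3$ | $n=4$ | $n=5$ | $n=10$ |
|---|---|---|---|---|---|
| L-CAMP II [6] | 2 | 5.6 | 5.8 | 5.9 | 6.0 |
| **Theorem 1** | 2 | **3.75** | **3.56** | **3.38** | **3.03** |
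| Lower bound | 2 | 2.63 | 2.81 | 2.91 | 3.00 |
| L-CAMP VII [6] | 4 | 31.1 | 37.6 | 43.8 | 74.0 |
| **Theorem 1** | 4 | **6.25** | **5.94** | **5.63** | **5.04** |
| Lower bound | 4 | 4.38 | 4.69 | 4.84 | 5.00 |

The frames in (1) use $n-1$ more mother wavelets than L-CAMP. The estimates that involve $q$ are of asymptotic interest, since our $q$ is very close to $1$. As in [6], the constants in the norm equivalences may depend on the system, hence on $n$ and $\varepsilon$.

We write $\chi$ for the indicator of $[0,1)^n$ and $\mathbf i_l$ for the $l$th unit vector. We put $\mathbf E:=\{0,1\}^n$, $\Gamma:=\{0,\pi\}^n$, $Q_j:=2^j[-\pi,\pi)^n$ and $e_k(\omega):=e^{-ik\cdot\omega}$. The Fourier transform is $\widehat f(\omega):=\int f(x)e^{-i\omega\cdot x}dx$. The same symbols are used in dimensions other than $n$.

Section II defines the half-grid systems, and Section III gives their algorithms. Section IV states (1)–(3), with the proofs completed in Appendix I. Section V states (4) and (5), which are proved in Appendix II.

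## II. The half-grid systems introduced

Fix an integer $s\ge1$ and a number $0<\sigma<s$.

### A. Masks

A *mask* is a trigonometric polynomial $t=\sum_kt_ke_k$ with real coefficients. Its number of non-zero coefficients, or *taps*, is $\#t$. Its *order* is the order of its zero at the origin. Put

$$\psi_t:=2^n\sum_kt_k\,\chi(2\cdot-k),\qquad\text{so that}\qquad\widehat\psi_t(2\cdot)=t\,\widehat\chi .$$

The support of $\psi_t$ has volume $2^{-n}\#t$, and the number of vanishing moments of $\psi_t$ is the order of $t$. The half-grid systems are those generated by $\Psi_T:=\{\psi_t:t\in T\}$, with $T$ a finite set of non-zero masks. The Haar mask $\tau_c:=2^{-n}\sum_{\nu\in\mathbf E}e_\nu$ gives $\psi_{\tau_c}=\chi$.

Let $\mathcal R$ be the ring of masks that are $\pi$-periodic in each variable. The masks form a free $\mathcal R$-module with basis $(e_\nu)_{\nu\in\mathbf E}$. For masks, the words *span* and *basis* always refer to $\mathcal R$. Define

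$$[t,g]:=\sum_{\gamma\in\Gamma}t(\cdot+\gamma)\overline{g(\cdot+\gamma)}\in\mathcal R,\qquad K_g:=\{t:[t,g]=0\}.$$

The bracket is $\mathcal R$-linear in $t$, conjugate-linear in $g$, and multiplicative on tensor products. For $\nu,\nu'\in\mathbf E$ we have $[e_\nu,e_{\nu'}]=2^n\delta_{\nu,\nu'}$ and $[\tau_c,e_\nu]=1$.

We use two univariate masks. Take $s$ consecutive odd integers $o_1,\dots,o_s$, one of them $-1$. Let $\lambda_1,\dots,\lambda_s$ be the Lagrange weights for evaluation at $0$ from these nodes. Then

$$w(\xi):=1-\sum_{a=1}^s\lambda_ae^{-io_a\xi}$$

has order $s$ and $s+1$ taps.

Next, choose an integer $N>s+1$ such that

$$\sin^{2N}\!\xi\;(\pi/\xi-1)^{2s+2}\le2,\qquad0<\xi\le\pi/2.\tag{1}$$

Every large $N$ will do. Indeed, the second factor is at most $2$ near $\pi/2$, and on the rest of the interval the product tends to zero uniformly. Put

$$H(\xi):=1-\frac{\int_0^\xi\sin^{2N-1}x\,dx}{\int_0^\pi\sin^{2N-1}x\,dx},\qquad\mu(\xi):=\frac{2H(\xi)}{1+e^{i\xi}}.$$

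The mask $H$ is even, satisfies $H+H(\cdot+\pi)=1$, and vanishes to order $2N$ at $\pi$. Hence $\mu$ is a mask, $\mu(0)=1$, $[\tau_c,\mu]=1$, and $\mu$ vanishes to order at least $s$ at $\pi$. It is one of the duals of the Haar mask from [3]. We denote its $n$-fold tensor power by $\mu_n$.

### B. The frames

For $\nu\in\mathbf E\setminus0$, let $l(\nu)$ be the position of the last digit $1$ of $\nu$. The set $T_{\rm fr}$ consists of

$$t_\nu(\omega):=e_\nu(\omega)\,w\big(\omega(l(\nu))\big),\qquad\nu\in\mathbf E\setminus0,\tag{2}$$

together with

$$\Delta_l(\omega):=(1-e^{-2i\omega(l)})^s,\qquad l=1,\dots,n.$$

The masks (2) are those that L-CAMP derives from its main filter. The masks $\Delta_l$ replace its one large wavelet, which comes from the enhancement filter. All $2^n+n-1$ masks have order $s$ and $s+1$ taps.

### C. The bases

We first construct a filter bank in a fixed dimension $d$, in which just one wavelet mask is required to be as short as $w$. In a tensor product of many such banks, almost all masks can then be chosen short. The counting is that of the "tribes" construction of Ben-Or and Linial [1].

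**One block.** Let $d\ge s+2$, and regard $w$ as a function of the first of $d$ variables. Put $\nu_*:=\mathbf i_{s+2}$ and

$$u(\omega):=e_{\mathbf i_{s+1}}(\omega)\prod_{l=1}^s(1-e^{-i\omega(l)}),$$

$$m:=\mu_d-2^{-d}\,\overline{[w,\mu_d]}\,(1-e_{\nu_*})-2^{-d}\,\overline{[u,\mu_d]}\,(e_{\mathbf i_{s+1}}-e_{\nu_*}).\tag{3}$$

Among the brackets of $w$ and $u$ with $1$, $e_{\mathbf i_{s+1}}$ and $e_{\nu_*}$, the only non-zero ones are $[w,1]=[u,e_{\mathbf i_{s+1}}]=2^d$. Consequently

$$[w,m]=[u,m]=0,\qquad[\tau_c,m]=1.\tag{4}$$

Now define

$$b:=\tau_c-2^{-d}(w+u),\qquad v_\nu:=e_\nu-[e_\nu,m]\,b\quad(\nu\in\{0,1\}^d\setminus\{0,\nu_*\}).$$

Then $[b,m]=1$ and $v_\nu\in K_m$. In the formula for $b$, the term $u$ cancels $2^{s-1}$ taps of $\tau_c$. The term $w$ cancels the tap at $0$ and creates at most $s$ new taps. Since $s\le2^{s-1}$,

$$\#b\le2^d-1,\qquad\text{and $b$ has no tap in }2\mathbb Z^d.\tag{5}$$

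**Many blocks.** Let $d_0=d_0(s,\sigma)$ be the number in Lemma 3 below, and let $n\ge d_0$. Split the coordinates into $p:=\lfloor n/d_0\rfloor$ consecutive blocks of sizes $d_i\in[d_0,2d_0)$. Let $m_i,b_i$ be the above masks for block $i$, and put

$$\mathbf m:=m_1\otimes\dots\otimes m_p,\qquad\mathbf b:=b_1\otimes\dots\otimes b_p.$$

Write $\nu=(\nu_1,\dots,\nu_p)\in\mathbf E$ blockwise. Let $\mathbf F$ be the set of vertices with no zero block, and let $D:=\#\mathbf F=\prod_i(2^{d_i}-1)$.

The set $T_{\rm bs}$ consists of two families.

- The *short masks* are given by formula (2) for $\nu\in\mathbf E\setminus\mathbf F$, where now $l(\nu)$ is the first coordinate of the first zero block of $\nu$.
- The *long masks* are
$$b_1\otimes\dots\otimes b_{j-1}\otimes v\otimes e_{\nu_{j+1}}\otimes\dots\otimes e_{\nu_p},\tag{6}$$
where $1\le j\le p$, the factor $v$ is one of the masks $v_\nu$ of block $j$, and $\nu_{j+1},\dots,\nu_p$ are non-zero.

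**Localness.** Only finitely many block sizes occur. So by (5), the long masks with a given $j$ have at most $CD$ taps altogether. Moreover

$$p\,2^{-n}D\le p\,(1-4^{-d_0})^p\le Cq^n,\tag{7}$$

with $C$ and $q<1$ depending only on $s,\sigma$. There are fewer than $2^n$ short masks, each with $s+1$ taps. After enlarging $C$,

$$\operatorname{vol}(\Psi_{T_{\rm bs}})\le s+1+Cq^n.\tag{8}$$

## III. Fast algorithms for decomposition and reconstruction

For a sequence $y$ on $\mathbb Z^n$, put $t[y](k):=\sum_lt_l\,y(2k+l)$. Multiplying $t$ by an element of $\mathcal R$ applies a finite convolution to $t[y]$. If $y_j(k)$ is the mean of $f$ over $2^{-j}(k+[0,1)^n)$, then

$$y_j=\tau_c[y_{j+1}],\qquad\langle f,(\psi_t)_{j,k}\rangle=2^{-jn/2}\,t[y_{j+1}](k).\tag{9}$$

One decomposition step maps $y$ to $\tau_c[y]$ and the *details* $(t[y])_{t\in T}$. The system is *invertible* if this map is injective on $\ell_2(\mathbb Z^n)$.

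Let $\Lambda:=2\mathbb Z^n$ for the frames and $\Lambda:=\mathbf F+2\mathbb Z^n$ for the bases. For a mask of the form (2),

$$y(2k+\nu)=t_\nu[y](k)+\sum_a\lambda_a\,y(2k+\nu+o_a\mathbf i_{l(\nu)}).$$

The coset on the right has one digit $1$ fewer than $\nu$ for the frames, and one zero block fewer for the bases. Thus $y|_\Lambda$ and the details determine $y$ recursively, as in [6]. We call this recursion the *fill-in*.

**Reconstruction for the frames.** The univariate masks $1$ and $e_1w$ form a basis. Let $P$ be the $\mathcal R$-linear map with $P1=1$ and $P(e_1w)=0$, and let $P_n$ be its $n$-fold tensor power. By the triangular structure above, $1$ and the masks $t_\nu$ form a basis. Since $P_nt_\nu=0$,

$$g-P_ng\in\operatorname{span}\{t_\nu:\nu\ne0\}\qquad\text{for every mask }g.\tag{10}$$

The univariate mask $S:=P\tau_c$ satisfies $S(0)=1$. Hence $AS+B(1-e^{-2i\xi})^s=1$ for some $A,B\in\mathcal R$ with at most $s$ taps each. Let $A_l,B_l,S_l$ be the corresponding convolutions in direction $l$.

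1. Run the fill-in from zero values on $\Lambda$, and call the result $y^\circ$.
2. Put $x_n:=\tau_c[y]-\tau_c[y^\circ]$. For $l=n,\dots,1$, compute
$$x_{l-1}:=A_lx_l+B_lS_1\cdots S_{l-1}\big(\Delta_l[y]\big).$$
3. Run the fill-in from $y(2\cdot)=x_0$.

Indeed, (10) gives $x_n=S_1\cdots S_n\,y(2\cdot)$, and induction gives $x_l=S_1\cdots S_l\,y(2\cdot)$.

**Reconstruction for the bases.** The proof of Lemma 2 below passes from $(e_\nu)_{\nu\in\mathbf F}$ to $\mathbf b$ and the long masks by $p$ changes of basis, each within one block. Undoing them recovers $y|_\Lambda$ from $\mathbf b[y]$ and the long details. This takes $O(pD)$ operations per coarse entry.

1. Use the given details, with $0$ in place of $\mathbf b[y]$, to compute values on $\Lambda$. Run the fill-in, and call the result $y^\circ$.
2. Repeat with $\mathbf b[y]=\tau_c[y]-\tau_c[y^\circ]$.

The identity in step 2 holds because $\tau_c-\mathbf b$ lies in $K_{\mathbf m}$, which is the span of $T_{\rm bs}$ by Lemma 2. So $(\tau_c-\mathbf b)[y]$ depends only on the details.

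**Complexity.** We count array fetches per entry of $y$, as in [6]. Decomposition costs $1+\operatorname{vol}(\Psi)$. Reconstruction consists of two fill-ins, one averaging, and the work on $\Lambda$. A full cycle therefore costs at most $3s+5+O(sn^22^{-n})$ for the frames and $3s+5+O(q^n)$ for the bases.

## IV. Performance analysis

### A. Performance and admissible masks

For $\alpha\in\mathbb R$ and $f\in L_2(\mathbb R^n)$, put

$$|f|_\alpha:=\big\||\cdot|^\alpha\widehat f\,\big\|_{L_2},\qquad\|f\|_{\Psi,\alpha}^2:=\sum_{\psi\in\Psi}\sum_{j,k}4^{j\alpha}|\langle f,\psi_{j,k}\rangle|^2,$$

with the value $\infty$ allowed. Consider the two inequalities

$$\text{(J)}\quad\|f\|_{\Psi,\alpha}\le C|f|_\alpha,\qquad\qquad\text{(B)}\quad|f|_\alpha\le C\|f\|_{\Psi,\alpha},$$

each required for all $f\in L_2(\mathbb R^n)$. The system is a *Bessel system* if (J) holds for $\alpha=0$, and a *frame* if both hold for $\alpha=0$. Following [6], $s_J$ is the supremum of the $\alpha$ for which (J) holds, and $s_B$ is the supremum of those for which both hold.

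*Definition 1:* A mask $g$ is *$\sigma$-admissible* if:

(i) $g(0)=1$, $[\tau_c,g]=1$, and $g(\omega+\gamma)=O(|\omega|^s)$ for all $\gamma\in\Gamma\setminus0$;

(ii) the compactly supported distribution $\phi_g$ defined by $\widehat\phi_g:=\prod_{j\ge1}g(2^{-j}\cdot)$ lies in $W_2^\sigma$, and $\langle\chi,\phi_g(\cdot-k)\rangle=\delta_{k,0}$ for $k\in\mathbb Z^n$.

Tensor products of $\sigma$-admissible masks are $\sigma$-admissible. By (i), every mask in $K_g$ has order at least $s$. The next lemma is a standard type of criterion (cf. [3], [4]), stated in the form that we need.

*Lemma 1:* Let $g$ be $\sigma$-admissible. Let $T$ be a finite set of masks of order at least $s$ whose span contains $K_g$. Then $X(\Psi_T)$ is an invertible frame, and it has a dual wavelet frame with compactly supported generators. It satisfies (J) for $0\le\alpha<s$ and (B) for $0\le\alpha<\sigma$. If $T$ is a basis of $K_g$, then the two frames are biorthogonal Riesz bases.

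### B. The dual masks

Let $v:=e_1-[e_1,\mu]\tau_c$ in one variable. Let $T_\otimes$ consist of the $2^n-1$ tensor products of $\tau_c$ and $v$ in which $v$ occurs at least once.

*Lemma 2:* (a) $T_\otimes$ is a basis of $K_{\mu_n}$, and it lies in the span of $T_{\rm fr}$. (b) $T_{\rm bs}$ is a basis of $K_{\mathbf m}$.

*Proof:* Suppose that $T\subset K_g$, that $[c,g]=1$, and that $T\cup\{c\}$ is a basis of all masks. Then $T$ is a basis of $K_g$, because $[t,g]$ is the $c$-coordinate of $t$. We use this observation in both parts.

(a) The univariate masks $\tau_c$ and $v$ form a basis, and $v\in K_\mu$. The observation, with $c=\tau_c$, gives the first claim.

Both $v$ and $v-Pv\in\mathcal R\,e_1w$ have order at least $s$. Hence so does $Pv$. As a Laurent polynomial in $e^{-2i\xi}$, it is therefore divisible by $(1-e^{-2i\xi})^s$. If $t\in T_\otimes$ has the factor $v$ in position $l$, it follows that $P_nt\in\mathcal R\Delta_l$. Now apply (10).

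(b) In a single block, $b$ lies in the span of the $e_\nu$ with $\nu\ne0$, and its $e_{\nu_*}$-coordinate is the unit $2^{-d}$. Hence $b$ and the masks $v_\nu$ form another basis of that span.

Start from $(e_\nu)_{\nu\in\mathbf F}$ and make this change of basis in block $1$. Then make it in block $2$ for the elements that begin with $b_1$, in block $3$ for those that begin with $b_1\otimes b_2$, and so on. This shows that $\mathbf b$ and the long masks form a basis of $\operatorname{span}\{e_\nu:\nu\in\mathbf F\}$.

A short mask $t_\nu$ equals $e_\nu$ plus an $\mathcal R$-multiple of some $e_{\nu'}$ with fewer zero blocks. So adjoining the short masks gives a basis of all masks.

Finally, each element of $T_{\rm bs}$ is a blockwise tensor product with a factor $w$ or $v_\nu$. It therefore lies in $K_{\mathbf m}$. Since $[\mathbf b,\mathbf m]=1$, the observation applies with $c=\mathbf b$. □

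The main analytic step is that, in high dimension, the correction in (3) costs arbitrarily little smoothness below $s$.

*Lemma 3:* The mask $\mu$ is $\sigma$-admissible for every $0<\sigma<s$. For each such $\sigma$ there is $d_0\ge s+2$ such that the mask $m$ in (3) is $\sigma$-admissible for all $d\ge d_0$.

### C. The performance and optimality of the systems

*Theorem 1:* For all integers $n,s\ge1$, the system $X(\Psi_{T_{\rm fr}})$ is an invertible half-grid frame with a compactly supported dual wavelet frame. It satisfies

$$s_J=s_B=s,\qquad\operatorname{vol}(\Psi_{T_{\rm fr}})=(s+1)\big(1+(n-1)2^{-n}\big)\le\tfrac54(s+1).$$

In high dimension the redundancy can be removed, with an arbitrarily small loss in $s_B$.

*Theorem 2:* Let $s\ge1$ be an integer and $0<\sigma<s$. There are $d_0$, $C$ and $q<1$, depending only on $s$ and $\sigma$, such that the following holds for $n\ge d_0$. The system $X(\Psi_{T_{\rm bs}})$ is an invertible half-grid Riesz basis of $L_2(\mathbb R^n)$ with $2^n-1$ mother wavelets. It has a compactly supported biorthogonal wavelet basis, and

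$$s_J=s,\qquad s_B\ge\sigma,\qquad\operatorname{vol}(\Psi_{T_{\rm bs}})\le s+1+Cq^n.$$

*Theorem 3:* Let $\sigma>0$. Every invertible half-grid frame with $s_J\ge\sigma$ satisfies

$$\operatorname{vol}(\Psi)\ge(\lceil\sigma\rceil+1)(1-2^{-n}).$$

Taking $s=\lceil\sigma\rceil$ in Theorems 1 and 2, we obtain the optimal constant.

*Corollary 1:* For $\sigma>0$, let $L_n(\sigma)$ be the infimum of the volumes of invertible half-grid frames with $s_B\ge\sigma$. Then

$$1-2^{-n}\le\frac{L_n(\sigma)}{\lceil\sigma\rceil+1}\le1+(n-1)2^{-n}.$$

If $\sigma$ is not an integer, the infimum still tends to $\lceil\sigma\rceil+1$ when it is restricted to Riesz bases with compactly supported duals.

## V. Systems of vanishing volume

Theorem 3 assumes the half-integer grid and invertibility. Dropping either assumption allows volumes that tend to zero. For Riesz bases, one refinement of the grid already suffices.

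*Theorem 4:* Let $s\ge1$ be an integer, $0<\sigma<s$ and $n\ge d_0(s,\sigma)$. There is a Riesz basis $X(\Psi)$ of $L_2(\mathbb R^n)$ whose $2^n-1$ mother wavelets are compactly supported and constant on the cubes of $\frac14\mathbb Z^n$, such that

$$s_J=s,\qquad s_B\ge\sigma,\qquad\operatorname{vol}(\Psi)\le Cq^n.$$

Here $C$ and $q<1$ depend only on $s$ and $\sigma$.

A *dyadic step function* is a finite linear combination of indicators of dyadic cubes. The next result uses the lifting idea of Sweldens [10], applied between different scales.

*Theorem 5:* Let $X(\Psi)$ be a Riesz basis of $L_2(\mathbb R^n)$, where $\Psi$ consists of at least two dyadic step functions, and let $\varepsilon>0$. Each $\psi\in\Psi$ can be replaced by a dyadic step function supported in $\operatorname{supp}\psi$ so that the new system is a Riesz basis with the same $s_J$ and $s_B$, and with volume less than $\varepsilon$.

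In particular, for all $n\ge2$, $s\ge1$ and $\varepsilon>0$, there is a Riesz basis with $2^n-1$ compactly supported piecewise-constant mother wavelets, $s_B\ge s$ and volume less than $\varepsilon$.

Thus, when performance is the only constraint, the volume has no positive lower bound. A meaningful optimization must restrict something else as well, such as the grid in Corollary 1.

Finally, the $n$ masks $\Delta_l$ already generate a frame by themselves. The proof removes aliasing by averaging over scales, an idea used by Bui and Laugesen [2] for spanning problems.

*Theorem 6:* For all integers $n,s\ge1$, the set $\Psi=\{\psi_{\Delta_1},\dots,\psi_{\Delta_n}\}$ generates a half-grid frame with $s_J=s_B=s$ and $\operatorname{vol}(\Psi)=n(s+1)2^{-n}$.

For $n\ge2$ this frame is not invertible in the sense of Section III. We do not claim compactly supported dual wavelet systems for the results of this section.

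## Appendix I. Proofs of Lemmas 1, 3 and Theorems 1–3

We use the following form of the mixed unitary extension principle.

*Result 1 ([9]; see also [6, Section IV-A]):* Let $g$ be a mask with $g(0)=1$ and $\phi_g\in L_2$. Let $T$ be a finite set of masks, and let $(\widetilde t\,)_{t\in T}$ be masks such that

$$\tau_c(\cdot+\gamma)\overline g+\sum_{t\in T}t(\cdot+\gamma)\overline{\widetilde t}=\delta_{\gamma,0},\qquad\gamma\in\Gamma.\tag{11}$$

Let $\widetilde\Psi$ consist of the functions $\widetilde\psi_t$ with Fourier transforms $(\widetilde t\,\widehat\phi_g)(\cdot/2)$. If $X(\Psi_T)$ and $X(\widetilde\Psi)$ are Bessel systems, then they are dual frames.

*Lemma 4:* Let $\psi\in W_2^\beta$ be compactly supported, with $\beta>0$. Then

$$\sup_\xi\sum_k(1+|\xi+2\pi k|)^{2\beta}|\widehat\psi(\xi+2\pi k)|^2<\infty.\tag{12}$$

If $\psi$ has at least $r\ge1$ vanishing moments, then $\{\psi\}$ satisfies (J) for $-\beta<\alpha<r$. If it has exactly $r\ge0$ vanishing moments, then (J) fails for $\alpha\ge r$.

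*Proof:* Write $\psi=\psi\zeta$ with $\zeta\in C_c^\infty$. By Cauchy–Schwarz, $(1+|\cdot|)^{2\beta}|\widehat\psi|^2$ is at most a constant times its convolution with $(1+|\cdot|)^\beta|\widehat\zeta|$. The first function is integrable, and the second has a bounded periodization. This proves (12).

Parseval's identity gives

$$\sum_k|\langle f,\psi_{j,k}\rangle|^2=(2\pi)^{-n}\int_{Q_j}\Big|\sum_k\widehat f(\xi+2^{j+1}\pi k)\,\overline{\widehat\psi(2^{-j}\xi+2\pi k)}\Big|^2d\xi.\tag{13}$$

Put $U(\xi):=\min\{|\xi|^{2r},|\xi|^{-2\beta}\}$. By (12) and the vanishing moments, $|\widehat\psi|^2/U$ has a bounded periodization. By Cauchy–Schwarz, (13) is then at most $C\int|\widehat f|^2U(2^{-j}\cdot)$. For $-\beta<\alpha<r$ we have $\sum_j4^{j\alpha}U(2^{-j}\xi)\le C|\xi|^{2\alpha}$, and (J) follows.

For the last claim, take a monomial of degree $r$ that $\psi$ does not annihilate, and let $f\in C_c^\infty$ equal it on the unit ball. For each large $j$, at least $c2^{jn}$ of the coefficients $\langle f,\psi_{j,k}\rangle$ have modulus $c'2^{-j(r+n/2)}$, with $c,c'>0$. Hence $\|f\|_{\{\psi\},\alpha}=\infty$ for $\alpha\ge r$. □

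**Proof of Lemma 1:** The mask $\tau_c$ and the masks $e_\nu-[e_\nu,g]\tau_c$, $\nu\in\mathbf E\setminus0$, form a basis. The latter masks lie in $K_g$, so each can be written as a combination of $T$. Fix such combinations and extend their coefficients linearly, with value zero on $\tau_c$. Every $\mathcal R$-linear functional on the masks is the bracket with some mask. We thus obtain masks $\widetilde t$ such that

$$h=[h,g]\,\tau_c+\sum_{t\in T}[h,\widetilde t\,]\,t\quad\text{for all masks }h,\qquad[\tau_c,\widetilde t\,]=0.\tag{14}$$

Taking $h=e_\nu$ shows that the system is invertible. It also gives (11), because the matrix $(e_\nu(\omega+\gamma))_{\nu,\gamma}$ is non-singular. Since $\tau_c$ vanishes on $\Gamma\setminus0$, the second identity in (14) gives $\widetilde t(0)=0$.

We have $\chi\in W_2^{1/4}$. By Lemma 4, $\Psi_T$ satisfies (J) for $0\le\alpha<s$, and $\widetilde\Psi$ satisfies it for $-\sigma<\alpha<1$. By Result 1, the two systems are dual frames. For $0\le\alpha<\sigma$ and $\widehat F\in C_c^\infty(\mathbb R^n\setminus0)$, we therefore have

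$$|\langle f,F\rangle|\le\|f\|_{\Psi_T,\alpha}\|F\|_{\widetilde\Psi,-\alpha}\le C\|f\|_{\Psi_T,\alpha}|F|_{-\alpha}.$$

Taking the supremum over such $F$ with $|F|_{-\alpha}=1$ gives (B).

Suppose that $T$ is a basis of $K_g$. Then $[t,g]=0$, and (14) gives $[t',\widetilde t\,]=\delta_{t',t}$ for $t,t'\in T$. By (ii), the shifts of $\Psi_T$ and $\widetilde\Psi$ are biorthogonal. In the same way, $\psi_t$ is orthogonal to the shifts of $\phi_g$, and $\widetilde\psi_t$ to those of $\chi$. Refinability then gives orthogonality between different scales. Biorthogonal dual frames are Riesz bases. □

To verify admissibility we use the transfer operator (see, e.g., [11]),

$$(\mathcal L_gV)(\omega):=\sum_{\gamma\in\Gamma}|g(\omega/2+\gamma)|^2\,V(\omega/2+\gamma).$$

*Lemma 5:* Let $g$ satisfy (i). Suppose that a continuous $2\pi$-periodic function $V$ satisfies $V(\omega)\ge c|\omega|^{2s}$ on $Q_0$ and $\mathcal L_gV\le\rho V$, with $c>0$ and $\rho<4^{-\sigma}$. Then $g$ is $\sigma$-admissible.

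*Proof:* For $j\ge1$ and $\xi\in Q_j\setminus Q_{j-1}$ we have $|\widehat\phi_g(2^{-j}\xi)|^2\le CV(2^{-j}\xi)$. Hence

$$\int_{Q_j\setminus Q_{j-1}}|\widehat\phi_g|^2\le C\int_{Q_j}V(2^{-j}\xi)\prod_{i=1}^j|g(2^{-i}\xi)|^2\,d\xi=C\int_{Q_0}\mathcal L_g^jV\le C'\rho^j.$$

Thus $\phi_g\in W_2^\sigma$.

Put $h:=\sum_k(\widehat\chi\,\overline{\widehat\phi_g})(\cdot+2\pi k)-1$. Biorthogonality of the shifts means that $h=0$. The series converges locally uniformly by (12), and compact support makes $h$ a trigonometric polynomial. We have $h(0)=0$. The refinement equations and (i) give

$$h(2\omega)=\sum_\gamma(\tau_c\overline gh)(\omega+\gamma)=(\tau_c\overline gh)(\omega)+O(|\omega|^s).$$

A lowest non-zero Taylor term $h_r$ of degree $1\le r<s$ would satisfy $2^rh_r=h_r$, which is impossible. So $|h|^2\le CV$. Since $\sum_\gamma|\tau_c(\cdot+\gamma)|^2=1$, Cauchy–Schwarz gives $|h|^2\le\mathcal L_g|h|^2$. Iterating, we get $|h|^2\le C\rho^jV$ for every $j$. Hence $h=0$. □

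**Proof of Lemma 3:**

*Step 1: univariate weights.* For $r\in\{0,s\}$, define the continuous $2\pi$-periodic function

$$V_r(\omega):=|\omega|^{2r}\,\frac{(\omega/2)^2}{\sin^2(\omega/2)},\qquad|\omega|\le\pi.$$

Note that $1\le V_0\le\pi^2/4$. We claim that

$$\mathcal L_\mu V_r\le4^{-r}V_r.\tag{15}$$

For $0<|\xi|<\pi$ we have $|\mu(\xi)|^2V_r(\xi)=H(\xi)^2|\xi|^{2r+2}/\sin^2\xi$. Let $0<\xi\le\pi/2$ and $\eta:=1-H(\xi)=H(\xi-\pi)$. Then

$$\frac{(\mathcal L_\mu V_r)(2\xi)}{V_r(2\xi)}=4^{-r}\Big((1-\eta)^2+\eta^2(\pi/\xi-1)^{2r+2}\Big).$$

The substitution $\sin x=z\sin\xi$ shows that

$$\int_0^\xi\sin^{2N-1}x\,dx\le\sin^{2N}\!\xi\int_0^1\frac{z^{2N-1}\,dz}{\sqrt{1-z^2}}=\sin^{2N}\!\xi\int_0^{\pi/2}\sin^{2N-1}x\,dx.$$

So $0\le\eta\le\frac12\sin^{2N}\xi$. By (1), the expression in parentheses is at most $(1-\eta)^2+\eta\le1$. Evenness and continuity now give (15). Lemma 5 with $V=V_s$ proves the assertion about $\mu$.

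*Step 2: a single coset.* Put $\kappa(\xi):=|\mu(\xi)|^2+|\mu(\xi+\pi)|^2$. The product

$$\mu(\xi)\overline{\mu(\xi+\pi)}=\frac{2H(\xi)H(\xi+\pi)}{i\sin\xi}$$

is purely imaginary. Therefore

$$|[e_0,\mu]|^2=|[e_1,\mu]|^2=\kappa.\tag{16}$$

The sum $V_0(\xi)+V_0(\xi+\pi)$ is at most $1+\pi^2/4$ times either of its terms. Together with (15) for $r=0$, this gives

$$\tfrac14\kappa(\xi)\big(V_0(\xi)+V_0(\xi+\pi)\big)\le\theta\,V_0(2\xi),\qquad\theta:=\frac{4+\pi^2}{16}<1.\tag{17}$$

*Step 3: the correction.* In this step, constants are independent of $d$. Write $\omega=(\omega',\omega'')\in[-\pi,\pi]^s\times[-\pi,\pi]^{d-s}$, and define

$$V(\omega):=\sum_{l=1}^dV_s(\omega(l))\prod_{i\ne l}V_0(\omega(i))=\Big(\sum_l|\omega(l)|^{2s}\Big)\prod_iV_0(\omega(i)),$$

extended periodically. Applying (15) to each factor gives $\mathcal L_{\mu_d}V\le4^{-s}V$.

Each of $w$ and $u$ has the form $h(\omega')e_\epsilon(\omega'')$, where $\epsilon\in\{0,1\}^{d-s}$ and $h$ is a mask of order $s$ that does not depend on $d$. Since $\mu_s$ satisfies (i), we have $[h,\mu_s]=O(|\omega'|^s)$. Put $\delta:=m-\mu_d$. The brackets in (3) factor and are $\pi$-periodic. Hence (16) yields

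$$|\delta(\omega/2+\gamma)|^2\le C\,4^{-d}\,|\omega'|^{2s}\prod_{l>s}\kappa(\omega(l)/2)\qquad\text{for every }\gamma\in\{0,\pi\}^d.\tag{18}$$

By (18) and (4), $m$ satisfies (i). Next,

$$\sum_\gamma V(\omega/2+\gamma)\le d\,\pi^{2s}\prod_{l=1}^d\big(V_0(\omega(l)/2)+V_0(\omega(l)/2+\pi)\big).$$

Multiply this by (18). Bound the first $s$ factors by a constant, and apply (17) to each of the others. The result is

$$(\mathcal L_\delta V)(\omega)\le C\,d\,\theta^{d-s}\,|\omega'|^{2s}\prod_{l>s}V_0(\omega(l))\le C'd\,\theta^{d-s}\,V(\omega).$$

Minkowski's inequality in the sum over $\gamma$ now gives

$$\mathcal L_mV\le\Big(2^{-s}+\sqrt{C'd\,\theta^{d-s}}\Big)^2V.$$

Since $\theta<1$ and $\sigma<s$, the factor is less than $4^{-\sigma}$ for all large $d$. Lemma 5 completes the proof. □

**Proof of Theorem 1:** By Lemmas 2(a) and 3, Lemma 1 applies with $g=\mu_n$ for every $\sigma<s$. So $s_B\ge s$. The masks have order exactly $s$, so $s_J\le s$ by Lemma 4. The volume is $2^{-n}(2^n+n-1)(s+1)$, and $(n-1)2^{-n}\le\frac14$. □

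**Proof of Theorem 2:** By Lemma 3, $\mathbf m$ is a tensor product of $\sigma$-admissible masks. By Lemma 2(b), all conclusions of Lemma 1 hold for $g=\mathbf m$ and $T=T_{\rm bs}$. This set has $2^n-1$ elements, since adjoining $\mathbf b$ gives a basis of all masks. The short masks have order exactly $s$, so $s_J=s$. The volume bound is (8). □

**Proof of Theorem 3:** Let $\Psi=\Psi_T$. By Lemma 4, every $t\in T$ has order at least $r:=\lceil\sigma\rceil$. So its coefficient sequence annihilates all polynomials of degree less than $r$. Given at most $r$ distinct points, some product of at most $r-1$ affine functions vanishes at all of them except one. Hence $\#t\ge r+1$.

Suppose that $\#T<2^n-1$. The conditions $[h,t]=0$, $t\in T\cup\{\tau_c\}$, are fewer than $2^n$ linear equations over the integral domain $\mathcal R$, in the $2^n$ coordinates of $h$. So they have a solution $h\ne0$. If $y$ is the coefficient sequence of $h$, then $[h,t]=2^n\sum_kt[y](k)\,e_{2k}$. Thus the decomposition step annihilates $y$, contrary to invertibility. Hence $\#T\ge2^n-1$, and the bound follows. □

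## Appendix II. Proofs of Theorems 4–6

Let $\ell_2(\alpha)$ be the space of coefficient arrays with the weighted norm that defines $\|\cdot\|_{\Psi,\alpha}$. Recall that a system is a Riesz basis exactly when its coefficient map is an isomorphism of $L_2$ onto $\ell_2(0)$.

We use the following consequence twice. Suppose that the coefficients of a new system arise from those of a Riesz basis by an operator that is an automorphism of $\ell_2(\alpha)$ for every $\alpha\ge0$. Suppose also that its inverses agree on the intersections of these spaces. Then the new system is a Riesz basis, and its norms $\|\cdot\|_{\Psi,\alpha}$ are equivalent to the old ones. In particular, it has the same $s_J$ and $s_B$.

**Proof of Theorem 4:** Start from $T_{\rm bs}$, with $\Lambda=\mathbf F+2\mathbb Z^n$. In each $\psi_t=2^n\sum_kt_k\chi(2\cdot-k)$, replace $\chi(2\cdot-k)$ by $\psi_{\mathbf b}(2\cdot-k)$ whenever $k\notin\Lambda$. Let $\Psi$ be the resulting set. Its elements are constant on the cubes of $\frac14\mathbb Z^n$.

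*Volume.* The long masks have all their taps in $\Lambda$, and they contribute at most $Cp2^{-n}D$. A short mask $t_\nu$ has a tap in $\Lambda$ only if $\nu$ has exactly one zero block, and there are at most $pD$ such $\nu$. Each replaced tap contributes $4^{-n}\#\mathbf b\le4^{-n}D$, and there are at most $(s+1)2^n$ of them. By (7),

$$\operatorname{vol}(\Psi)\le Cp2^{-n}D+(s+1)(p+1)2^{-n}D\le C'q^n.$$

*Stability.* By (9), the new coefficients are $2^{-jn/2}t[y'_{j+1}]$, where

$$y'_j:=y_j\ \text{ on }\Lambda,\qquad y'_j:=\mathbf b[y_{j+1}]\ \text{ off }\Lambda.$$

The long details are unchanged. The fill-in shows that taking short details is an isomorphism from the $\ell_2$-sequences that vanish on $\Lambda$ onto $\ell_2(\mathbb Z^n)^{\mathbf E\setminus\mathbf F}$. Let $z_j$ and $z'_j$ be the sequences that vanish on $\Lambda$ and have the same short details as $y_j$ and $y'_j$, respectively. The $\ell_2(\alpha)$-norm of the short coefficients is then equivalent to

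$$\|z\|_\alpha:=\Big(\sum_j2^{j(2\alpha-n)}\|z_j\|_{\ell_2}^2\Big)^{1/2}.$$

We have $z_j-z'_j=y_j-y'_j$. Also $\mathbf b[z_{j+1}]=0$, since all taps of $\mathbf b$ lie in $\Lambda$. Hence, off $\Lambda$,

$$z_j-z'_j=(\tau_c-\mathbf b)[y_{j+1}]=\tau_c[z_{j+1}]+(\tau_c-\mathbf b)[y_{j+1}-z_{j+1}].$$

The sequence $y_{j+1}-z_{j+1}$ has zero short details and the same long details as $y_{j+1}$. Since $\tau_c-\mathbf b$ lies in the span of $T_{\rm bs}$, the last term is obtained from those long details by fixed finite convolutions.

The change of coefficients is therefore bounded and block triangular. Its diagonal blocks are $I$ and $I-M$, where $(Mz)_j:=1_{\mathbb Z^n\setminus\Lambda}\,\tau_c[z_{j+1}]$. Each average in $\tau_c[z_{j+1}]$ has at most $2^n-D$ non-zero terms. By Cauchy–Schwarz,

$$\|\tau_c[z_{j+1}]\|_{\ell_2}^2\le4^{-n}(2^n-D)\|z_{j+1}\|_{\ell_2}^2,$$

and so

$$\|Mz\|_\alpha^2\le4^{-\alpha}(1-2^{-n}D)\|z\|_\alpha^2.$$

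Thus one Neumann series inverts $I-M$ for all $\alpha\ge0$. The claim now follows from Theorem 2. □

**Proof of Theorem 5:** Let $\psi,\vartheta\in\Psi$ be distinct. We first shrink the support of $\psi$ while leaving the other generators unchanged.

For suitable $j_0\ge0$ and $k_0$, the non-zero step function $\vartheta_{j_0,k_0}$ is supported in the unit cube. Some scalar multiple $\zeta$ of it equals $1$ on a set of measure $a>0$. Given a dyadic step function $h=\sum_kh_k\chi(2^j\cdot-k)$ with $j\ge0$, put

$$h':=h-\sum_kh_k\,\zeta(2^j\cdot-k).$$

Then $h'$ is a dyadic step function supported in $\operatorname{supp}h$, and

$$\operatorname{vol}(\operatorname{supp}h')\le(1-a)\operatorname{vol}(\operatorname{supp}h).$$

Start with $h=\psi$ and repeat finitely often, with the same $\zeta$. We reach a function

$$\psi'=\psi+\sum_{j\ge0,\,k}c_{j,k}\,\vartheta_{j,k}\qquad\text{(a finite sum)}$$

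whose support has volume less than $\varepsilon/\#\Psi$. Since $j\ge0$ in the sum,

$$\psi'_{i,l}=\psi_{i,l}+\sum_{j,k}c_{j,k}\,\vartheta_{i+j,\,k+2^jl},\qquad i\in\mathbb Z,\ l\in\mathbb Z^n.$$

Each map $(i,l)\mapsto(i+j,k+2^jl)$ is injective. So the $\psi$-coefficients change by a linear function of the $\vartheta$-coefficients that is bounded on every $\ell_2(\alpha)$. Subtracting the same function undoes the change. Hence the new system is a Riesz basis with the same grades.

It is again generated by dyadic step functions, so the argument can be applied to each generator in turn. This proves the first assertion.

For the second, start from $\Psi_{T_\otimes}$. By Lemmas 1–3 it generates a Riesz basis with $s_B\ge s$, and it has $2^n-1\ge3$ elements. □

**Proof of Theorem 6:** The volume is immediate. By Lemma 4, (J) holds for $0\le\alpha<s$, and $s_J=s$. It remains to prove (B) for $0\le\alpha<s$. The case $\alpha=0$ is the lower frame bound.

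Let $\varphi:=2^n\chi(2\cdot)$, so that $\widehat\psi_{\Delta_l}(\xi)=(1-e^{-i\xi(l)})^s\widehat\varphi(\xi)$. For $\xi\in Q_j$, put

$$G_j(\xi):=\sum_{k\ne0}\widehat f(\xi+2^{j+1}\pi k)\,\overline{\widehat\varphi(2^{-j}\xi+2\pi k)},\qquad F_j(\xi):=\widehat f(\xi)\overline{\widehat\varphi(2^{-j}\xi)}+G_j(\xi).$$

By (13),

$$\|f\|_{\Psi,\alpha}^2=(2\pi)^{-n}\sum_j4^{j\alpha}\int_{Q_j}\sum_l\big|1-e^{-i2^{-j}\xi(l)}\big|^{2s}\,|F_j(\xi)|^2\,d\xi.\tag{19}$$

Fix $R>0$. Put $\Omega(\xi):=\min\{|\xi|_\infty,R\}^{2\alpha}$ and $I_R:=\int\Omega|\widehat f|^2<\infty$. For $\xi\in Q_j$ and $k\ne0$ we have $\Omega(\xi)\le\Omega(\xi+2^{j+1}\pi k)$. Cauchy–Schwarz and (12), applied to $\varphi$ with $\beta=\frac14$, therefore give

$$\sum_j\int_{Q_j}\Omega|G_j|^2\le C\sum_j\int_{\mathbb R^n\setminus Q_j}\Omega(\xi)|\widehat f(\xi)|^2\Big(\frac{2^j}{|\xi|}\Big)^{1/2}d\xi\le C'I_R.\tag{20}$$

Since $|\widehat\varphi|$ is bounded away from zero on $Q_0$,

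$$|\widehat f|^2\le C\big(|F_j|^2+|G_j|^2\big)\qquad\text{on }Q_j.$$

Let $L\ge1$ be an integer. Multiply the last inequality by $\Omega$, integrate over $Q_j\setminus Q_{j-L}$, and sum over $j$. Every $\xi\ne0$ lies in exactly $L$ of these sets. On the $j$th set we have $\Omega\le\pi^{2\alpha}4^{j\alpha}$, and the sum over $l$ in (19) is at least some $c_L>0$. By (19) and (20),

$$L\,I_R\le C_L\|f\|_{\Psi,\alpha}^2+C''I_R.$$

Neither constant depends on $f$ or $R$, and $C''$ does not depend on $L$. Choose $L>C''$, absorb the last term, and let $R\to\infty$. This proves (B). □
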